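\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Independent Copies Maximize the Age of Information in Replicated Networks of Poisson-Sampled Preemptive Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monitor can be kept fresher by deploying $n$ copies of the network that serves it. If the network has relays, the copies may run independently or be cross-connected, with the same servers and the same rates. We study how this wiring affects the age of information when each relay stores the freshest update of every source. Suppose that every link is a preemptive last-come-first-serve (LCFS) server with Poisson sampling. We prove that independent copies give the largest age in stochastic order, for every topology, any number of sources and arbitrary service time distributions. This holds more generally when the age of each link has an increasing failure rate, and it can fail when one link is a first-come-first-serve queue. For LCFS networks we also prove that random wiring attains the best exponent, in $n$, of the age violation probability. For memoryless links whose rates may be split among the copies, we give a variational formula for the best exponent and show that uniform splitting is exactly optimal in acyclic networks. Finally, in a long tandem of identical acyclic stages, a fixed number of independent copies gives no first-order gain in average age. We determine the gain of the best wiring for large $n$, and show that it can be arbitrarily large.
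\end{abstract}

\section{Introduction}

Remote control, vehicular coordination and market data feeds all act on the most recent report that they have received. The age of information (AoI) \cite{kaul} measures how old that report is. When one delivery system is too slow, a natural remedy is to install several.

Javani, Zorgui and Wang \cite{jzw} formalized this remedy as \emph{multiple sensing}: $n$ preemptive last-come-first-serve (LCFS) servers observe the same sources independently, and the monitor keeps the freshest update. They asked how much is gained from the additional servers, and computed the average AoI for exponential service times. Their homogeneous network consists of $n$ independent copies of a single link. Once the copied network has relays, the designer has a further choice, because a server of one copy can deliver to the corresponding relay of another copy. The gain from replication then depends on the wiring. We ask \emph{which wiring of $n$ copies is the worst, which is the best, and how far apart they can be}.

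Cross-connection has two opposing effects. The routes into a given relay overlap less, which makes that relay fresher. However, the ages at different copies of the relay become positively correlated, so the monitor gains less by taking their minimum. Our main result is that in a network of Poisson-sampled LCFS servers the second effect never outweighs the first. For every wiring $\sigma$ of $n$ copies and every $t$,
\begin{equation}\label{eq:intro}
\PP(\text{AoI under }\sigma>t)\ \le\ \PP(\text{AoI of one copy}>t)^n .
\end{equation}
Independent copies attain equality.

The contributions are as follows.
\begin{itemize}
\item We prove \eqref{eq:intro} for every topology, provided that the age of each link has an increasing failure rate (Theorem~\ref{thm:main}). Poisson-sampled LCFS servers have this property for any number of sources and any service distributions. The hypothesis is sharp in the following sense: any link whose failure rate strictly decreases on an interval violates \eqref{eq:intro} in a four-link network (Theorem~\ref{thm:sharp}).
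\item For networks of these LCFS servers, no wiring beats a uniformly random one in the exponential rate at which the age violation probability decays with $n$ (Theorem~\ref{thm:random}).
\item For memoryless links, we allow each rate to be split among the copies. We extend \eqref{eq:intro} to doubly stochastic splitting and to heterogeneous sensing and uplink rates (Theorem~\ref{thm:mem}). For identical copies, uniform splitting is optimal for every $n$ if the network is acyclic (Theorem~\ref{thm:uniform}). In any network it attains the best exponent, for which we give a formula (Theorem~\ref{thm:exponent}).
\item For a tandem of identical acyclic stages, we find the optimal average AoI per stage as first the length and then $n$ tend to infinity (Theorem~\ref{thm:tandem}). It can be smaller than that of independent copies by an arbitrarily large factor.
\end{itemize}

{\bf Related work.}
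Parallel servers in a single hop are analyzed in \cite{kam,yatespar,jzw,chen,akar}, and the multiple-source preemptive server in \cite{yateskaul,najm}. Lines and general networks of memoryless links are treated in \cite{yatesline,yatesmom}, and rings with non-Poisson updates in \cite{ring}. Scheduling in a fixed multihop topology is studied in \cite{bedewy}. Maranzatto and Michelen \cite{mm} identified the AoI in memoryless networks with a first-passage time and derived its order of growth on many graphs. Our Lemma~\ref{lem:fpp} is their argument applied to general links. We are not aware of an earlier comparison of the AoI over all wirings of a replicated network.

A wiring is a covering graph, or lift, with the terminals merged. Benjamini and Schramm \cite{bs} showed that percolation from a single vertex is easier in a cover than in its base; see \cite{mpr} for recent extensions. This is the first of the two effects above, and it corresponds to exponent $1$ in \eqref{eq:intro}. The closest result with exponent $n$ is Ruozzi's inequality $Z(\HH)\le Z(\G)^n$ for $n$-fold covers of binary graphical models with log-supermodular factors \cite{ruozzi}. We do not have such a factorization, but we borrow his use of sorting and weak majorization and place it inside a maximum principle in time. The log-supermodularity that we need is a form of the van den Berg--Kahn inequality \cite{bk,bhk}, which the same maximum principle reproves. The passage from a covering inequality to random covers follows Vontobel \cite{vontobel} and Ruozzi \cite{ruozzi}. The tandem limit uses the classical first-birth theorem for branching random walks \cite{kingman,biggins}.

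Section~\ref{sec:model} defines the model. Section~\ref{sec:mem} treats memoryless networks, and Section~\ref{sec:gen} builds on it to treat general service times. Section~\ref{sec:tandem} computes the gain in tandems, and Section~\ref{sec:conc} concludes. The lemmas are proved in the Appendix.

{\bf Notation.}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $A+v$ for $A\cup\{v\}$. Vectors are in boldface, empty sums are zero, and logarithms are natural.

\section{System Model and Preliminaries}\label{sec:model}

A \emph{network} $\G$ is a finite directed multigraph, possibly with cycles and loops. Its nodes are a sensing node $s$, a monitor $o$, and a set $V$ of relays. No link enters $s$ or leaves $o$. Links leaving $s$ are \emph{sensing links}, links entering $o$ are \emph{uplinks}, and links between relays are \emph{internal}.

Node $s$ always holds the current values of $m$ sources. Every other node stores the freshest update that it has received from each source. Each link is a server that samples the updates stored at its tail and delivers some of the samples to its head. The links are stationary and mutually independent, and their timing does not depend on the contents of the updates.

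Our principal example is the \emph{LCFS server}. It samples source $i$ at the points of a Poisson process of rate $\lambda^{(i)}>0$. A new sample preempts the one in service, whatever its source. Service times are independent, with an arbitrary distribution on $[0,\infty)$ that may depend on the link and on the source. A \emph{memoryless link} is an LCFS server with zero service time.

From now on we fix one source; all results hold for each source. Let $\phi_e(t)$ be the latest sampling time among the samples that link $e$ has delivered by time $t$. The process $t-\phi_e(t)$ is stationary. A random variable $X_e$ with its marginal distribution is called the \emph{link age}. For a memoryless link it is exponential. The AoI at the monitor is
\[
\Delta(t)=t-\max_{(e_1,\dots,e_l)}\phi_{e_1}\circ\dots\circ\phi_{e_l}(t),
\]
where the maximum is over paths from $s$ to $o$, and $\Delta(t)=\infty$ if there is no such path. We write $\Delta$ for its stationary value. The \emph{age violation probability} is $R(t)=\PP(\Delta>t)$, and the average AoI is $\EE\Delta=\int_0^\infty R(t)\,dt$.

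\begin{lemma}\label{lem:fpp}
The AoI $\Delta$ has the distribution of the distance from $s$ to $o$ when the links have independent lengths $X_e$.
\end{lemma}

A finite nonnegative random variable $X$ has an \emph{increasing failure rate} (is IFR) if $-\log\PP(X>t)$ is a convex function from $\mathbb R$ to $[0,\infty]$. It has a \emph{bounded failure rate} if this function is Lipschitz.

\begin{lemma}\label{lem:ifr}
The link age of an LCFS server is IFR with a bounded failure rate, for any number of sources and any service time distributions.
\end{lemma}

An \emph{$n$-fold replication} of $\G$ keeps $s$ and $o$, and has $n$ copies of every relay and every link. The copies of relay $v$ are $(v,j)$, $j\in[n]$. A \emph{wiring} $\sigma$ assigns a permutation $\sigma_e$ of $[n]$ to each internal link $e=(u,v)$, and copy $j$ of $e$ joins $(u,j)$ to $(v,\sigma_e(j))$. Copy $j$ of a sensing link or uplink is attached to copy $j$ of its relay, if it has one. We denote the resulting violation probability by $R_\sigma(t)$. The identity wiring gives $n$ independent copies, for which $R_\sigma(t)=R(t)^n$.

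\begin{example}\label{ex:four}
If $\G$ is one LCFS server from $s$ to $o$ with exponential service, there is only one wiring, and it is the homogeneous network of \cite{jzw}. Now let $\G$ consist of a link $(s,u)$, two parallel links $(u,v)$, and a link $(v,o)$. For $n=2$ there is also a \emph{crossed} wiring, in which each copy of $u$ sends one link to each copy of $v$.
\end{example}

\section{AoI in Memoryless Networks}\label{sec:mem}

\subsection{Notations and Definitions}

In this section all links are memoryless and no link joins $s$ directly to $o$. After merging parallel links, relay $v$ has sensing rate $\lambda_v\ge0$ and uplink rate $\mu_v\ge0$, and relay $u$ sends to $v$ at rate $\gamma_{uv}\ge0$.

A \emph{fractional wiring} $W$ assigns a nonnegative $n\times n$ matrix $W^{uv}$ to each pair of relays. Copy $(u,i)$ sends to $(v,j)$ at rate $\gamma_{uv}W^{uv}_{ij}$. We call $W$ \emph{stochastic} if all row sums are $1$. In that case each copy transmits at its original rate and picks the recipient at random. We call $W$ \emph{doubly stochastic} if all column sums are also $1$, and \emph{uniform} if all entries are $1/n$. Every wiring $\sigma$ gives a doubly stochastic $W$. The violation probability is denoted by $R_W(t)$.

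Call an update \emph{new} if it was generated after time $0$. For $A\subseteq V$, let $f_t(A)$ be the probability that the monitor has no new update at time $t$, when the relays in $A$ are treated as holding new updates from the start. Then $R(t)=f_t(\emptyset)$. The function $f_t$ is positive and nonincreasing in $A$, and $f_0=1$. The set of relays with new updates is a Markov chain, whose backward equation gives
\begin{equation}\label{eq:back}
-\frac{d}{dt}\log f_t(A)=\sum_{v\in A}\mu_v+\sum_{v\notin A}\Big(\lambda_v+\sum_{u\in A}\gamma_{uv}\Big)\Big(1-\frac{f_t(A+v)}{f_t(A)}\Big).
\end{equation}
We also use a standard fact on weak majorization.

\begin{lemma}\label{lem:maj}
Let $x_1\ge\dots\ge x_L>0$ and $y_1,\dots,y_L>0$. If $\prod_{i\le l}x_i\le\prod_{i\le l}y_i$ for all $l\in[L]$, then $\sum_{i\le l}x_i\le\sum_{i\le l}y_i$ for all $l\in[L]$.
\end{lemma}

\subsection{The Worst Wiring}

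The first theorem allows heterogeneous copies. It says that the worst arrangement keeps the copies apart and gives the slowest uplinks to the copy that senses fastest.

\begin{theorem}\label{thm:mem}
Let $W$ be doubly stochastic, and give each copy $(v,j)$ arbitrary rates $\lambda_{v,j},\mu_{v,j}\ge0$. For each $v$, sort them as $\lambda_v^1\ge\dots\ge\lambda_v^n$ and $\mu_v^1\le\dots\le\mu_v^n$. Let $R_r$ be the violation probability of the network $\G_r$ with rates $\lambda_v^r,\mu_v^r,\gamma_{uv}$. Then
\[
R_W(t)\le\prod_{r=1}^nR_r(t),\qquad t\ge0 .
\]
In particular, $R_W(t)\le R(t)^n$ for identical copies.
\end{theorem}

\begin{proof}
Let $g_t$ and $f^r_t$ be the functions in \eqref{eq:back} for the replicated network and for $\G_r$. For $S\subseteq V\times[n]$, let $k_v$ be the number of copies of $v$ in $S$, and put
\[
S_r=\{v:k_v\ge r\},\qquad N_v=\{j:(v,j)\notin S\},\qquad F_t(S)=\prod_{r=1}^nf^r_t(S_r).
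\]
We show that $g_t\le F_t$. The theorem is the case $S=\emptyset$.

{\bf Step 1.} We first prove $g_t\le F_t$ under the assumption that
\begin{equation}\label{eq:super}
\prod_{j\in I}\frac{g_t(S+(v,j))}{g_t(S)}\le\frac{g_t(S\cup(\{v\}\times I))}{g_t(S)}
\qquad\text{for all }t,\ S,\ v\text{ and }I\subseteq N_v .
\end{equation}
Fix $t$, and let $S$ be any maximizer of $g_t/F_t$. Fix $v$, and define
\[
a_j=1-\frac{g_t(S+(v,j))}{g_t(S)}\quad(j\in N_v),\qquad
b_r=1-\frac{f^r_t(S_r+v)}{f^r_t(S_r)}\quad(k_v<r\le n).
\]
These numbers lie in $[0,1)$. Adding $l$ copies of $v$ to $S$ adds $v$ to $S_{k_v+1},\dots,S_{k_v+l}$ and changes no other $S_r$. By \eqref{eq:super} and the maximality of $S$,
\[
\prod_{j\in I}(1-a_j)\le\frac{F_t(S\cup(\{v\}\times I))}{F_t(S)}=\prod_{r=k_v+1}^{k_v+|I|}(1-b_r).
\]
Applying Lemma~\ref{lem:maj} to the numbers $1-a_j$ in decreasing order gives
\begin{equation}\label{eq:ab}
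\sum_{j\in I}a_j\ge\sum_{r=k_v+1}^{k_v+|I|}b_r\qquad\text{for all }I\subseteq N_v .
\end{equation}
We now compare the three kinds of terms in \eqref{eq:back}.

\emph{Internal links.} Fix $u$, and let $w_j=\sum_{i:(u,i)\in S}W^{uv}_{ij}$. The column sums give $w_j\le1$, and the row sums give $\sum_jw_j=k_u$. Hence $\sum_{j\in N_v}w_j\ge k_u-k_v$, and so $\sum_{j\in N_v}w_ja_j$ is at least the sum of the $(k_u-k_v)_+$ smallest $a_j$. By \eqref{eq:ab},
\begin{equation}\label{eq:c1}
\sum_{j\in N_v}w_ja_j\ge\sum_{k_v<r\le k_u}b_r=\sum_{r:\,u\in S_r,\ v\notin S_r}b_r .
\end{equation}

\emph{Sensing links.} For $y>0$, let $q$ be the number of $j$ with $\lambda_{v,j}>y$. At least $q-k_v$ of them lie in $N_v$, so \eqref{eq:ab} gives
\[
\sum_{j\in N_v:\,\lambda_{v,j}>y}a_j\ge\sum_{k_v<r\le q}b_r=\sum_{r>k_v:\,\lambda_v^r>y}b_r .
\]
Integrating over $y$ yields
\begin{equation}\label{eq:c2}
\sum_{j\in N_v}\lambda_{v,j}a_j\ge\sum_{r:\,v\notin S_r}\lambda^r_vb_r .
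\end{equation}

\emph{Uplinks.} Since $\mu_v^1,\dots,\mu_v^{k_v}$ are the smallest uplink rates,
\begin{equation}\label{eq:c3}
\sum_{j\notin N_v}\mu_{v,j}\ge\sum_{r:\,v\in S_r}\mu_v^r .
\end{equation}

Multiply \eqref{eq:c1} by $\gamma_{uv}$ and sum over $u$. Add \eqref{eq:c2} and \eqref{eq:c3}, and sum over $v$. By \eqref{eq:back}, the result is
\[
-\frac{d}{dt}\log g_t(S)\ge-\frac{d}{dt}\log F_t(S).
\]
The function $\max_S\log(g_t(S)/F_t(S))$ is a maximum of finitely many smooth functions. Its right derivative is the largest derivative among the maximizers, which we have shown to be nonpositive. It vanishes at $t=0$, so $g_t\le F_t$ for all $t$.

{\bf Step 2.} It remains to verify \eqref{eq:super}. Take any memoryless network, with function $f_t$, and form two identical copies with the identity wiring. If $A$ and $A'$ are the parts of $S$ in the two copies, then $g_t(S)=f_t(A)f_t(A')$. Here \eqref{eq:super} holds with equality, so Step 1 gives
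\begin{equation}\label{eq:bk}
f_t(A)f_t(A')\le f_t(A\cup A')f_t(A\cap A').
\end{equation}
The replicated network in the theorem is itself a memoryless network. Its function $g_t$ therefore satisfies \eqref{eq:bk}, and \eqref{eq:super} follows by induction on $|I|$.
\end{proof}

\subsection{The Best Wiring}

For the rest of this section the copies are identical.

\begin{theorem}\label{thm:uniform}
If the memoryless network $\G$ is acyclic, then for every $n$ and $t$ the uniform wiring minimizes $R_W(t)$ over all stochastic $W$.
\end{theorem}

\begin{proof}
We have $\Delta(t)>t$ exactly when no path from $s$ to $o$ has links that fire in order during $[0,t]$. Fix $v$, and let $E_v$ be the set of internal links entering copies of $v$, with rates $w_e$. Since $\G$ is acyclic, a path uses at most one link of $E_v$.

Condition on the firing times of all other links. The conditional violation probability is zero if these links already complete a path. Otherwise it is $\exp(-\sum_{e\in E_v}w_eT_e)$, where $T_e$ is the measure of the set of times at which a firing of $e$ would complete a path. Hence $R_W(t)$ is jointly convex in the matrices $(W^{uv})_u$.

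Process the relays in reverse topological order. When $v$ is reached, the matrices of its outgoing links are already uniform. Applying one permutation to the columns of all the $W^{uv}$ then only relabels the copies of $v$, and leaves $R_W(t)$ unchanged. The average over these permutations makes every $W^{uv}$ uniform. By convexity, this replacement does not increase $R_W(t)$.
\end{proof}

Acyclicity cannot be omitted. Take two relays with $\gamma_{uv}=\gamma_{vu}=1$, of which only $u$ has a sensing link and an uplink, and let $n=2$. The wiring matters only through the distance from the copy of $u$ with the shorter sensing link to the other copy. This distance has tail $(1+t)e^{-t}$ if the four relays form a directed cycle. Under uniform wiring it has the larger tail $(1+t/2)^2e^{-t}$.

Uniform wiring is nevertheless optimal in the exponent for every network. For $\mathbf x,\boldsymbol\theta\in[0,1]^V$, let $\ell(\theta)=\theta\log\theta-\theta+1$ and
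\[
\beta_v(\mathbf x)=(1-x_v)\Big(\lambda_v+\sum_u\gamma_{uv}x_u\Big),\qquad
J(\mathbf x,\boldsymbol\theta)=\sum_v\big(\mu_vx_v+\beta_v(\mathbf x)\ell(\theta_v)\big).
\]
Define
\begin{equation}\label{eq:Phi}
\Phi_\G(t)=\inf_{\boldsymbol\theta(\cdot)}\int_0^tJ(\mathbf x(\tau),\boldsymbol\theta(\tau))\,d\tau,
\qquad \dot x_v=\theta_v\beta_v(\mathbf x),\quad\mathbf x(0)=\mathbf 0,
\end{equation}
where the infimum is over measurable controls with values in $[0,1]^V$.

\begin{theorem}\label{thm:exponent}
For every memoryless network $\G$, every $n$ and every stochastic $W$,
\[
R_W(t)\ge e^{-n\Phi_\G(t)} .
\]
The uniform wiring satisfies $R_W(t)\le e^{-n\Phi_\G(t)+C\sqrt n}$, where $C$ depends only on $\G$ and $t$.
\end{theorem}

\begin{proof}
{\bf Uniform wiring.} We use the logarithmic transformation of large deviations theory \cite{de}. By symmetry, $\psi_t=-\log g_t$ depends only on the counts $\mathbf k=(k_v)$. The count $k_v$ increases at rate $n\beta_v(\mathbf k/n)$. Let $D_v\psi_t\ge0$ be the increment of $\psi_t$ in coordinate $v$, taken to be zero if $k_v=n$. Since $1-e^{-p}=\min_{0\le\theta\le1}(\theta p+\ell(\theta))$ for $p\ge0$, equation \eqref{eq:back} becomes
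\[
\frac{d}{dt}\psi_t(\mathbf k)=n\min_{\boldsymbol\theta}\Big(J(\mathbf k/n,\boldsymbol\theta)+\sum_v\theta_v\beta_v(\mathbf k/n)D_v\psi_t(\mathbf k)\Big).
\]
By Dynkin's formula, $\psi_t(\mathbf0)/n$ is the minimum of $\EE\int_0^tJ(\mathbf K/n,\boldsymbol\theta)\,d\tau$ over feedback controls. Here $\mathbf K$ starts at $\mathbf0$, and $K_v$ increases at rate $n\theta_v\beta_v(\mathbf K/n)$.

Under any control, $K_v/n-\int\theta_v\beta_v(\mathbf K/n)\,d\tau$ is a martingale of variance $O(1/n)$. Let $\mathbf x$ solve the equation in \eqref{eq:Phi} with the realized control. The inequalities of Doob and Gronwall give $\EE\sup_{\tau\le t}|\mathbf K/n-\mathbf x|=O(n^{-1/2})$, uniformly in the control. Also, $J$ is Lipschitz in $\mathbf x$, uniformly in $\boldsymbol\theta$. Using the optimal feedback control in one direction and deterministic controls in the other, we get
\begin{equation}\label{eq:sqrt}
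|\psi_t(\mathbf0)-n\Phi_\G(t)|\le C\sqrt n .
\end{equation}

{\bf Lower bound.} Let $\HH$ be the network wired by $W$. Apply Theorem~\ref{thm:mem} and \eqref{eq:sqrt} to the uniform $k$-fold replication of $\HH$. This gives $R_W(t)^k\ge\exp(-k\Phi_\HH(t)-O(\sqrt k))$. Letting $k\to\infty$ yields $R_W(t)\ge e^{-\Phi_\HH(t)}$.

Suppose first that the column sums of $W$ are $1$. Using the same control at all copies of each relay then gives $\Phi_\HH\le n\Phi_\G$, as required. If instead the row sums are $1$, reverse all links and exchange $s$ and $o$. This transposes the matrices, and by Lemma~\ref{lem:fpp} it preserves the distribution of the AoI. It also preserves $\Phi_\G$, by \eqref{eq:sqrt}. The first case therefore applies.
\end{proof}

\section{AoI in Networks with General Service Times}\label{sec:gen}

\subsection{Main Result}

We return to general links and to wirings by permutations.

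\begin{theorem}\label{thm:main}
Let all link ages of $\G$ be IFR. This includes every network of LCFS servers. Then for every $n$, every wiring $\sigma$ and every $t\ge0$,
\[
R_\sigma(t)\le R(t)^n .
\]
More generally, if only $k\ge1$ of the $n$ copies of each uplink are kept, chosen arbitrarily, then the violation probability is at most $R(t)^k$.
\end{theorem}

Thus independent copies maximize the average AoI, and the mean of every nondecreasing age penalty, for all sources at once. The proof replaces each link by a memoryless network. A \emph{bundle} is a finite set of parallel paths of memoryless links, each with at least two links, that share only their endpoints.

\begin{lemma}\label{lem:bundle}
Every IFR distribution is a weak limit of distributions of end-to-end distances of bundles.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace every link $e$ of $\G$ by a bundle that approximates $X_e$, using new relays. Call the resulting memoryless network $\G'$. Make the same replacement in each copy of $e$ in the wired network. The result is an $n$-fold replication of $\G'$: if $e$ is internal, the last link of each path in its bundle is wired by $\sigma_e$, and all other links are wired by the identity.

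Deleting a copy of an uplink amounts to setting the uplink rates in its bundle to zero. Each relay of $\G'$ that has an uplink then keeps it in exactly $k$ copies. In Theorem~\ref{thm:mem}, therefore, $k$ of the networks $\G_r$ equal $\G'$, and the others have $R_r=1$. This proves the assertion for $\G'$.

By Lemma~\ref{lem:fpp}, each of the two ages being compared is distributed as a minimum of sums of finitely many independent bundle distances. Both converge in distribution as the bundles are refined. The inequality passes to the limit at common continuity points, and then to all $t$ by right continuity. Lemma~\ref{lem:ifr} gives the statement about LCFS servers.
\end{proof}

\subsection{Necessity of the Failure Rate Condition}

\begin{theorem}\label{thm:sharp}
Let $Y$ be a link age whose tail is positive and strictly log-convex on some interval. Use this link as one of the two parallel links in Example~\ref{ex:four}. Then the other three links can be chosen IFR so that the crossed wiring has $R_\sigma(t)>R(t)^2$ for some $t$.
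\end{theorem}

\begin{proof}
Choose $t>2\epsilon>0$ with $[t-2\epsilon,t]$ inside the interval. Let the sensing link and the uplink be instantaneous and periodic with uniform phase, so that their ages $X$ and $Z$ are uniform on $[0,\epsilon]$. Let the other parallel link be a single-source LCFS server with exponential service and both rates equal to $1$. Its age $Y'$ is a sum of two unit exponentials, with the strictly log-concave tail $(1+y)e^{-y}$.

Condition on the ages $X_1,X_2,Z_1,Z_2$ of the copies. Let $a_{ij}$ and $b_{ij}$ be the tails of $Y$ and $Y'$ at $t-X_i-Z_j$. By Lemma~\ref{lem:fpp},
\[
R(t)^2=\EE[a_{11}a_{22}b_{11}b_{22}],\qquad R_\sigma(t)=\EE[a_{11}a_{22}b_{12}b_{21}].
\]
Exchanging $Z_1$ and $Z_2$ and averaging gives
\[
R(t)^2-R_\sigma(t)=\tfrac12\EE\big[(a_{11}a_{22}-a_{12}a_{21})(b_{11}b_{22}-b_{12}b_{21})\big].
\]
The arguments indexed by $11,22$ have the same sum as those indexed by $12,21$. Almost surely one pair is strictly more spread out than the other. One tail is strictly log-convex and the other strictly log-concave, so the two factors have opposite signs.
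\end{proof}

For example, an M/M/1 first-come-first-serve (FCFS) queue with unit service rate and load $\rho$ has the age tail \cite{inoue}
\[
a(t)=e^{-(1-\rho)t}+\frac{e^{-\rho t}}{1-\rho}-\Big(\frac1{1-\rho}+\rho t\Big)e^{-t}.
\]
Here $aa''-(a')^2=\big((1-2\rho)^2/(1-\rho)+o(1)\big)e^{-t}$ as $t\to\infty$. Theorem~\ref{thm:sharp} thus applies for every $\rho\in(0,1)$ other than $1/2$.

\subsection{Optimality of Random Wiring}

Let $\overline R_k(t)$ be the average of $R_\sigma(t)$ over $k$-fold replications in which the $\sigma_e$ are independent uniform permutations.

\begin{theorem}\label{thm:random}
Let all link ages of $\G$ be IFR with bounded failure rates, as in every network of LCFS servers. Then for every $t>0$,
\[
\lim_{k\to\infty}-\frac1k\log\overline R_k(t)=\sup_{n,\sigma}\,-\frac1n\log R_\sigma(t).
\]
\end{theorem}

\begin{proof}
An average is at least a minimum, so each term of the sequence on the left is at most the supremum. It remains to fix an $n$-fold replication $\HH$, with wiring $\sigma$, and show that $\limsup_k\overline R_k(t)^{1/k}\le R_\sigma(t)^{1/n}$.

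{\bf Rounding.} Fix $t'>t$ and $\eta>0$, and let $\epsilon=\eta(t'-t)/t$. Round each link age up to a multiple $X_e^+$ of $\epsilon$. Then $X_e^+>0$ almost surely, and $X_e^+\le X_et'/t$ whenever $X_e>\eta$. Let $Z_k(\G)$ be the probability that the rounded distance from $s$ to $o$ exceeds $t'$ in a randomly wired $k$-fold replication of $\G$. Clearly $\overline R_k(t')\le Z_k(\G)$.

In any $k$-fold replication of $\HH$, consider the events that the rounded distance exceeds $t'$ and that all link ages exceed $\eta$. Together they imply that the true distance exceeds $t$. Both are increasing in the independent link ages, so they are positively correlated by Harris's inequality \cite{harris}. Theorem~\ref{thm:main}, applied to $\HH$, now gives
\begin{equation}\label{eq:round}
Z_k(\HH)\,a^{nk}\le R_\sigma(t)^k,\qquad a=\prod_{e\in\G}\PP(X_e>\eta).
\end{equation}

{\bf Types.} Let $N$ be the least integer with $N\epsilon>t'$. In a $k$-fold replication of $\G$, label each relay by its rounded distance from $s$, truncated at $N\epsilon$. As the lengths are positive, these labels are the unique solution of
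\[
y_s=0,\qquad y_z=\min\Big\{N\epsilon,\ \min_{e=(z',z)}(y_{z'}+X_e^+)\Big\}.
\]
The distance to $o$ exceeds $t'$ exactly when $y_z+X_e^+>t'$ for every uplink $e=(z,o)$.

For a proposed labeling, the equation and the uplink conditions at relay $z$ involve only the links entering $z$ and the uplinks leaving $z$. These sets are disjoint for different relays. For a fixed wiring, the probability in question is therefore $b^k\sum_{\mathbf y}\prod_{(v,j)}q_v$. The constant $b$ accounts for direct links from $s$ to $o$. The factor $q_v$ is a fixed function of the label of $(v,j)$ and the labels at the tails of its incoming links.

The product over $j$ for a given $v$ involves only the permutations of links entering $v$. Hence the average over wirings factorizes over $v$. Let $p_v$ be the empirical distribution, or type, of the $k$ labels at the copies of $v$. Since the permutations are uniform, the averaged factor of $v$ depends only on $p_v$ and the types at the tails of its incoming links. Grouping labelings by type, and absorbing the multinomial coefficients into the factors, gives
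\[
Z_k(\G)=\sum_{\mathbf p}\omega(\mathbf p),\qquad
\omega(\mathbf p)=b^k\prod_{v\in V}\omega_v\big(p_v,(p_u)_{e=(u,v)}\big).
\]
The sum has at most $Q_k=(k+1)^{N|V|}$ terms.

The same expansion holds for $\HH$. Its relay $(v,j)$ has the same factor $\omega_v$, because it has exactly one copy of each link entering $v$ and of each uplink leaving $v$. The term in which all copies of each $v$ have type $p_v$ equals $\omega(\mathbf p)^n$. Therefore
\begin{equation}\label{eq:types}
Z_k(\HH)\ge\max_{\mathbf p}\omega(\mathbf p)^n\ge\big(Z_k(\G)/Q_k\big)^n .
\end{equation}

{\bf Limits.} Combine \eqref{eq:round} and \eqref{eq:types}, and let $k\to\infty$ and then $\eta\to0$. This gives $\limsup_k\overline R_k(t')^{1/k}\le R_\sigma(t)^{1/n}$.

Finally, condition on the ages of all links other than the sensing links. The violation probability is then $\prod_e\PP(X_e>t-d_e)$, where $e$ ranges over the sensing links and $d_e$ is the distance from the head of $e$ to $o$. If $\Lambda$ is the sum of the failure rate bounds of the sensing links of $\G$, it follows that $\overline R_k(t)\le e^{k\Lambda(t'-t)}\overline R_k(t')$. Letting $t'\downarrow t$ completes the proof.
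\end{proof}

\section{AoI in Long Tandems}\label{sec:tandem}

We now show that the wiring can change the average AoI by a large factor. Let $\G$ be acyclic, with at least one path from $s$ to $o$ and with link ages of finite mean. Let $\G^h$ consist of $h$ stages $\G$ in series, where the monitor of one stage and the sensing node of the next are merged into a relay. Define
\[
M(\theta)=\sum_{P}\prod_{e\in P}\EE e^{-\theta X_e},\qquad
c(\G)=\sup_{\theta>0}\frac{-\log M(\theta)}{\theta},
\]
where $P$ ranges over the paths from $s$ to $o$ in $\G$. Let $D^{\rm ind}_{n,h}$ be the average AoI of $n$ independent copies of $\G^h$, and let $D^*_{n,h}$ be the minimum over all wirings.

\begin{theorem}\label{thm:tandem}
Let $\G$ be as above, with AoI $\Delta$. For every $n$, $\lim_{h\to\infty}D^{\rm ind}_{n,h}/h=\EE\Delta$. For every $\epsilon>0$ and all sufficiently large $n$,
\[
c(\G)\le\liminf_{h\to\infty}\frac{D^*_{n,h}}h\le\limsup_{h\to\infty}\frac{D^*_{n,h}}h\le c(\G)+\epsilon .
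\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fpp}, independent copies give the minimum of $n$ sums of $h$ independent copies of $\Delta$. The first assertion follows from the law of large numbers in $L^1$.

Under any wiring, each path of $\G^h$ has $n$ copies. Its AoI $\Delta_\sigma$ thus satisfies
\begin{equation}\label{eq:first}
e^{-\theta\EE\Delta_\sigma}\le\EE e^{-\theta\Delta_\sigma}\le nM(\theta)^h,
\end{equation}
which proves the lower bound.

For the upper bound, let $E$ be the link set of $\G$ and fix an integer $L$. Index $2^{L|E|}$ copies by binary vectors with coordinates in $E\times\mathbb Z_L$. Any further copies are left independent, and can only reduce the age. Wire link $e$ of stage $l$ so that it flips coordinate $(e,l\bmod L)$. We may regard the two terminals as copied too, since merging them only shortens distances.

In an acyclic graph, distinct paths with the same endpoints use different sets of links. Within $L$ consecutive stages, their copies from a common starting node therefore end at different nodes. Hence the paths that start at a given junction between stages and cross the next $L$ stages form a tree. Their lengths form $L$ generations of a branching random walk, with one child for each path through $\G$. The displacements $\xi$ of the children satisfy $\EE\sum_\xi e^{-\theta\xi}=M(\theta)$.

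Let $B_L$ be the least position in generation $L$. The first-birth theorem \cite{kingman,biggins} states that, for a supercritical branching random walk with nonnegative displacements and finite $M$, one has $B_L/L\to\sup_{\theta>0}-\theta^{-1}\log M(\theta)$ almost surely on survival. If $\G$ has only one path, the same limit is the strong law of large numbers. Since $B_L/L$ is bounded by the average stage length along a fixed path, it is uniformly integrable. Thus $\EE B_L/L\to c(\G)$.

Cross the tandem $L$ stages at a time, taking in each block a shortest path from the node reached so far. Different blocks are independent, so $D^*_{n,h}\le\lceil h/L\rceil\EE B_L$. It remains to choose $L$ large.
\end{proof}

\begin{example}
Let a stage be one server followed by $d\ge2$ parallel servers, all single-source LCFS with exponential service and unit rates. Then $\EE\Delta\ge2$ and $M(\theta)=d(1+\theta)^{-4}$. Only values with $1+\theta>d^{1/4}$ matter in the supremum, and $\log y\le y/e$ gives
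\[
c(\G)\le\frac4{e(d^{1/4}-1)} .
\]
Hence the gain $\EE\Delta/c(\G)$ over independent copies is unbounded as $d$ grows.
\end{example}

In a single line of memoryless links, the mean delays of the links add up to the average AoI \cite{yatesline}. Uniform wiring replaces their arithmetic mean by their geometric mean divided by $e$.

\begin{corollary}
Let a stage be a line of $q$ memoryless links with rates $\gamma_1,\dots,\gamma_q>0$, and let $\Gamma=(\gamma_1\cdots\gamma_q)^{1/q}$. As $h\to\infty$ and then $n\to\infty$, the average AoI per stage tends to $\sum_l1/\gamma_l$ for independent copies, and to $q/(e\Gamma)$ for the uniform fractional wiring.
\end{corollary}

\begin{proof}
The first limit is given by Theorem~\ref{thm:tandem}. Under uniform wiring, the Laplace transforms of the link ages leaving a relay at hop $l$ sum to at most $\gamma_l/\theta$. So \eqref{eq:first} holds with $(\Gamma/\theta)^q$ in place of $M(\theta)$, and $\theta=e\Gamma$ gives the lower bound.

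For the upper bound, split each link into $d\ge2$ parallel links of rate $\gamma_l/d$. The constant of Theorem~\ref{thm:tandem} becomes $\sup_{\theta>0}\theta^{-1}\sum_l\log(\theta/\gamma_l+1/d)$. The expression is negative for $\theta<\min_l\gamma_l/2$, and converges uniformly on the remaining range as $d\to\infty$. The supremum therefore tends to $q/(e\Gamma)$. By Theorem~\ref{thm:uniform}, uniform wiring is at least as good as every wiring of the split network.
\end{proof}

\section{Conclusion}\label{sec:conc}

We compared all ways of connecting $n$ copies of a status update network. For Poisson-sampled LCFS servers with arbitrary service times, the age of independent copies is a guarantee that every wiring meets, and random wiring attains the best violation exponent. The guarantee rests on the failure rate of the link ages, and one FCFS link can break it. In long tandems, cross-connection can reduce the average AoI by an unbounded factor with no additional servers.

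We identified the best wiring at finite $n$ only for acyclic memoryless networks with split rates. The corresponding problem for cyclic networks, or for general service times, is left open. Our counterexample concerns the violation probability, and we do not know whether cross-connection can also increase the average AoI of an FCFS network.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:fpp}]
As in \cite{mm}, run Dijkstra's algorithm backward from the monitor at time $t$, starting with $d(o)=0$. When a node $v$ is settled, read
\[
Y_e=(t-d(v))-\phi_e(t-d(v))
\]
for each link $e=(u,v)$, and offer $u$ the label $d(v)+Y_e$. Then settle the unsettled node with the smallest label. The map $x\mapsto t-\phi_e(t-x)$ is nondecreasing and at least $x$. The usual correctness argument therefore applies, and $d(s)=\Delta(t)$.

Each link is read at most once, at a time determined by other links. By independence and stationarity, $Y_e$ has the distribution of $X_e$ given everything read before it. The run thus has the same distribution as Dijkstra's algorithm with independent lengths $X_e$.
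\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ifr}]
Let $\lambda$ and $B$ be the sampling rate and service distribution of the fixed source, and let $\Lambda$ be the total sampling rate. Put $\kappa(du)=\lambda e^{-\Lambda u}B(du)$. The tail $G(t)=\PP(X_e>t)$ is the probability that no sample of this source taken in $[0,t]$ is delivered by time $t$. Requiring that no such sample be taken in an initial interval of length $\epsilon$ shows that $G(t+\epsilon)\ge e^{-\lambda\epsilon}G(t)$. Since $G(0)=1$, the failure rate is bounded by $\lambda$.

A sample taken at time $y$ preempts all earlier ones. It is the first to be delivered in $[0,t]$ exactly when no earlier sample from $[0,y)$ was delivered by time $y$, and its own service ends by time $t$ with no new arrival. Integrating over the Poisson sampling times gives
\begin{equation}\label{eq:volterra}
1-G(t)=\int_0^tG(y)\,\kappa([0,t-y])\,dy .
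\end{equation}
Hence $G(t)=\exp(-\int_0^tr)$, where $r(t)=G(t)^{-1}\int_{[0,t]}G(t-u)\,\kappa(du)$. The failure rate $r$ is thus a fixed point of the map
\[
(Tr)(t)=\int_{[0,t]}\exp\Big(\int_{t-u}^tr(y)\,dy\Big)\kappa(du).
\]
This map is order preserving. It also takes nonnegative nondecreasing functions to nondecreasing functions. The iterates $T^k0$ therefore increase to a nondecreasing fixed point $r_*\le r$. The function $\exp(-\int_0^tr_*)$ solves \eqref{eq:volterra}, which has only one bounded solution by Gronwall's inequality. So $-\log G(t)=\int_0^tr_*$, and its extension by zero to $t<0$ is convex.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maj}]
Let $P_i=\sum_{j\le i}\log(y_j/x_j)\ge0$. Since $y-x\ge x\log(y/x)$, summation by parts gives
\[
\sum_{i\le l}(y_i-x_i)\ge\sum_{i<l}(x_i-x_{i+1})P_i+x_lP_l\ge0 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bundle}]
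Let $H(t)=-\log\PP(X>t)$ and $b=\sup\{t:H(t)<\infty\}$. Fix a dense sequence in $(-\infty,b)$. Let $H_N$ be the maximum of zero, supporting lines of $H$ at the first $N$ points, and, if $b<\infty$, the line $N(t-b)$. Then $H_N(t)\to H(t)$ for all $t\ne b$.

For large $N$, the function $H_N$ is convex, piecewise linear, nonzero, and vanishes on $(-\infty,0]$. It is therefore a finite sum $\sum_lc_l(t-d_l)_+$ with $c_l>0$ and $d_l\ge0$. Consequently $e^{-H_N}$ is the tail of $\min_l(d_l+E_l)$, where the $E_l$ are independent exponential variables of rates $c_l$. Each constant $d_l$ is a weak limit of Erlang distributions. Replacing $d_l$ by such an approximation turns $d_l+E_l$ into the length of a path of at least two memoryless links.
\end{proof}

\end{document}
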